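# Invariant Use of Hilbert's epsilon is Weaker than Invariant Use of a Linear Order in First-Order Logic on Finite Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hilbert's $\varepsilon$ can be specified in three increasingly strong ways: as an indefinite committed choice, as an extensional choice, and as the choice of the least element in a linear order. We compare the properties of finite structures that first-order sentences define with each of them, when truth must not depend on the choices made. Our main result is that epsilon-invariant first-order logic is strictly weaker than order-invariant first-order logic. The separating property uses one unary and one 4-ary relation symbol, and the lower bound covers $\varepsilon$-terms with arbitrary parameters and arbitrary nesting. The main tool is an iterable construction of finite structures in which extension axioms have definable witnesses. We also show that, in the same setting, committed choice is strictly weaker than extensional choice.

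# 1 Overview

## 1.1 Locating the Question

How much should a semantics for Hilbert's $\varepsilon$ specify? The framework of [Wirth, 2011] asks for little. Each $\varepsilon$-term is represented by a variable that must select a witness if there is one, and repeated occurrences of this variable express commitment. The semantics of [Leisenring, 1969] adds extensionality, so that the selected object depends only on the set of witnesses. An implementation may go further and always select the least witness in some linear order.

All three specifications leave something open. A sentence describes a structure, and not the choices made in it, if its truth value is the same for all admissible choices. Such a sentence is called *invariant*. For these sentences it does not matter whether choices are quantified existentially, as by Wirth, or universally, as by Leisenring.

This gives a precise form to the question whether the stronger specifications add anything: do they make more properties invariantly definable? We ask this for finite structures, where invariant choice is known to exceed first-order logic [Otto, 2000].

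## 1.2 What is New in This Paper

Write $\mathsf{COM}$, $\mathsf{EXT}$, and $\mathsf{ORD}$ for the properties of finite structures that are invariantly first-order definable with committed choice, extensional choice, and a linear order, respectively. The last two are known as *epsilon-invariant* and *order-invariant* first-order logic. We obtain
$$\mathsf{FO}\ \subsetneq\ \mathsf{COM}\ \subsetneq\ \mathsf{EXT}\ \subsetneq\ \mathsf{ORD}.$$

1. The last separation is our main result (Theorem 6.3). The known examples separate each of these two logics from $\mathsf{FO}$. To our knowledge, they had not been separated from each other.
2. The middle separation (Theorem 7.3) shows that requiring extensionality changes what can be defined.
3. The first separation is essentially Otto's theorem.

## 1.3 Organization

We introduce the three specifications in § 2 and the separating property in § 3. In § 4 we present auxiliary structures called frames, and in § 5 we use them to make choices definable. The two separations follow in §§ 6 and 7. We discuss their scope in § 8 and conclude in § 9. Earlier work and the ideas taken from it are reviewed in § A. The longer proofs are collected at the end.

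# 2 Introduction to Three Specifications of the $\varepsilon$

Let $\Sigma$ be a finite relational signature. Logic is classical and includes equality, and structures are non-empty. A *property* is a class of finite $\Sigma$-structures closed under isomorphism.

## 2.1 Committed Choice

**Definition 2.1 (Choice-Condition, Compatible, Extensional)**
A *choice-condition* $C$ consists of new function symbols $z_1,\dots,z_r$ with specifications
$$C(z_l)=\lambda\bar y.\ \varepsilon x.\ B_l(x,\bar y),$$
where $B_l$ is a first-order formula over $\Sigma\cup\{z_1,\dots,z_{l-1}\}$. A *valuation* on a $\Sigma$-structure $\mathcal S$ interprets these symbols by functions $f_1,\dots,f_r$. It determines the sets
$$D_l(\bar a):=\{\,b\mid B_l(b,\bar a)\text{ is true}\,\}.$$
The valuation is

- *compatible* if $f_l(\bar a)\in D_l(\bar a)$ whenever this set is non-empty;
- *extensional* if $D_l(\bar a)=D_j(\bar b)$ always implies $f_l(\bar a)=f_j(\bar b)$.

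Choice-conditions and compatibility are those of [Wirth, 2011, Definitions 5.12 and 7.4], restricted to finitely many variables and to formulas without free atoms.

**Definition 2.2 ($\mathsf{COM}$, $\mathsf{EXT}$, $\mathsf{ORD}$)**
A property $Q$ belongs to $\mathsf{COM}$ if there are a choice-condition $C$ and a first-order sentence $\psi$ over $\Sigma\cup\{z_1,\dots,z_r\}$ such that
$$\mathcal S\in Q\quad\text{iff}\quad(\mathcal S,\bar f)\models\psi$$
for every finite $\mathcal S$ and every compatible valuation $\bar f$.

The class $\mathsf{EXT}$ is defined in the same way, but with $\bar f$ ranging only over the compatible extensional valuations.

The class $\mathsf{ORD}$ is defined with a sentence over $\Sigma\cup\{<\}$, and with all linear orders on $\mathcal S$ in place of the valuations.

## 2.2 Extensional Choice

A *choice function* on a set $A$ maps each subset $D\subseteq A$ to an element of $A$, which lies in $D$ unless $D$ is empty. It interprets all $\varepsilon$-terms over $A$.

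Replacing $\varepsilon$-terms by function symbols, innermost first, turns a sentence with $\varepsilon$-terms into a pair $(\psi,C)$. Unfolding $C$ reverses this. Each choice function induces a compatible extensional valuation. Conversely, for such a valuation the map $D_l(\bar a)\mapsto f_l(\bar a)$ is well-defined and extends to a choice function. Hence $\mathsf{EXT}$ is epsilon-invariant first-order logic in the usual sense.

## 2.3 Choice of the Least Element

A linear order on a finite set defines a choice function: take the least element of the given set, or of the universe if that set is empty. The order can be recovered from the choices on two-element sets. So $\mathsf{ORD}$ is the invariant power of this third specification.

**Corollary 2.3** $\mathsf{FO}\subseteq\mathsf{COM}\subseteq\mathsf{EXT}\subseteq\mathsf{ORD}$.

# 3 Introduction to the Separating Property

## 3.1 Keys

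Let $\Sigma_0$ consist of a unary symbol $G$ and a 4-ary symbol $R$. We write $X$ for the complement of $G$.

**Definition 3.1 (Code, Key, $\mathsf{KEY}$)**
Let $\emptyset\neq I\subseteq X$. An element $g\in G$ *codes* a function $s:I\to X$ if, for all $y\in I$ and $z\in X$,
$$z=s(y)\qquad\text{iff}\qquad R(g,i,y,z)\text{ holds for all }i\in I.$$
The set $I$ is a *key* if every function $I\to X$ is coded by some element of $G$.

A finite $\Sigma_0$-structure has the property $\mathsf{KEY}$ if there is an $m$ with $1\le m\le|X|$ such that all $m$-element subsets of $X$ are keys.

A single key of size $m$ permits quantification over all sets of size $m$, namely as ranges of coded functions. So one key suffices to check all the others. An order supplies a candidate of each size.

**Lemma 3.2** $\mathsf{KEY}\in\mathsf{ORD}$.

## 3.2 Why Choice Does Not Find a Key

Here is the plan of the lower bound. If $R$ is random, then $\mathsf{KEY}$ depends on the size of $G$ relative to $X$. Extension axioms hide this from first-order logic. We have to add choices without losing this protection.

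We will not add them to a given structure. We will build the structure from tuples over an auxiliary structure, so that a witness can be assembled from the coordinates of its parameters. This makes new sets definable, and a nested $\varepsilon$-term may choose from them. We therefore rebuild the auxiliary structure in the same way, once for each $\varepsilon$-term.

In the end, all choices are first-order definable in one auxiliary structure, which can be taken at random. Enough of its randomness reaches $R$ to decide $\mathsf{KEY}$ either way.

# 4 Formal Presentation of Frames

## 4.1 Frames and Types

A *frame signature* $\sigma$ is a finite set of relation symbols of positive arity over two sorts, called *small* and *big*.

**Definition 4.1 (Frame)**
A *$\sigma$-frame* $U$ is a structure with disjoint sorts $U_{\rm s}$ and $U_{\rm b}$ and with

1. constants $c_{\rm s}\in U_{\rm s}$ and $c_{\rm b}\in U_{\rm b}$;
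2. arbitrary relations for the symbols of $\sigma$;
3. a relation $H\subseteq U_{\rm b}\times U_{\rm s}$ and a function $d:U_{\rm b}^2\to U_{\rm s}$ such that $d(g,g)=c_{\rm s}$ and, for $g\ne g'$,
$$H(g,d(g,g'))\quad\text{and}\quad\neg H(g',d(g,g'));$$
4. one distinguished enumeration without repetition of each non-empty finite subset of $U$, called its *listing*.

Listings are represented by relation symbols, one for each finite list of sorts. Thus frames form a first-order axiomatizable class. No coherence between the listings of different sets is required. The purpose of $d$ is to tell two big elements apart by means of a small one.

A set is *closed* if it contains the constants and is closed under $d$. Closed sets are subframes. The closure $\langle A\rangle$ of a finite set $A$ has at most $(|A|+2)^2$ elements, and its big elements lie in $A\cup\{c_{\rm b}\}$.

The *type* of a tuple $\bar a$ is the isomorphism type of $(\langle\bar a\rangle,\bar a)$. For each length there are finitely many types, and each is described by a quantifier-free formula.

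## 4.2 Extension Axioms

**Definition 4.2 ($E_e$)**
A frame $U$ satisfies $E_e$ if, for every closed $A\subseteq U$ with $|A|\le e$, every frame that extends $A$ by one element embeds into $U$ over $A$.

Here "over $A$" means that $A$ is fixed pointwise. The condition $E_e$ is first-order.

**Lemma 4.3 (Quantifier Elimination)**

1. *If $U$ satisfies $E_e$ and $A\subseteq U$ is closed, then every frame that extends $A$ and has at most $e$ elements embeds into $U$ over $A$.*
2. *For every formula there are an $e$ and a quantifier-free formula equivalent to it in all frames satisfying $E_e$.*

## 4.3 Supports

For a finite closed set $A$, write $\bar x\equiv_A\bar y$ if some isomorphism $\langle A\bar x\rangle\to\langle A\bar y\rangle$ over $A$ maps $\bar x$ to $\bar y$.

**Definition 4.4 (Support)**
A finite closed set $A$ *supports* a relation $D$ on $U$ if $\bar x\in D$ and $\bar x\equiv_A\bar y$ imply $\bar y\in D$.

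**Lemma 4.5 (Intersection of Supports)**
*For all $n,K$ there is an $e$ such that the following holds in every frame satisfying $E_e$. If $A$ and $B$ have at most $K$ elements each and support a relation $D$ of arity at most $n$, then $A\cap B$ supports $D$.*

Thus, if $D$ has a support of size at most $K$, then it has a least such support. Its listing is a tuple that depends on $D$ alone, and not on the parameters used to define $D$. This will give us extensionality.

# 5 Making Choices Definable

## 5.1 Constructions

**Definition 5.1 (Construction, Uniformly Definable)**
A *construction* $\Gamma$ assigns a structure $\Gamma(U)$ to each frame $U$ of a fixed signature, as follows. There is a fixed finite set of *tags*, each with a fixed list of sorts. The elements of $\Gamma(U)$ are all pairs $(\tau,\bar u)$ of a tag $\tau$ and a tuple $\bar u$ over $U$ of the corresponding sorts. The entries of $\bar u$ are the *coordinates* of this element.

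A relation on $\Gamma(U)$ is *uniformly definable* if, for each list of tags, it is given by a first-order formula on the coordinates that does not depend on $U$. Functions and constants are treated through their graphs. All relations, functions, and constants of $\Gamma(U)$ must be uniformly definable.

Constructions are first-order interpretations. They can be composed, and formulas about $\Gamma(U)$ translate into formulas about $U$. We fix a linear order on the tags of each construction.

For a tuple $\bar a$ over $\Gamma(U)$, let $\bar a^\flat$ be the concatenation of the coordinates of its entries. The *shape* of $\bar a$ consists of its list of tags and the truth values of all equations and $H$-atoms between the entries of $\bar a^\flat$. We call $\bar a$ *linked* if one of its entries has a coordinate value in common with each of its entries.

## 5.2 The Main Lemma on Witnesses

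**Lemma 5.2 (Definable Witnesses)**
*For every frame signature $\sigma$ and every $e\ge2$ there are a frame signature $\sigma'$ and a construction $\Gamma$ that turns every $\sigma'$-frame $U$ into a $\sigma$-frame, with the following properties.*

1. *Let $k\le e$, and let $F$ be a frame on $\{1,\dots,k+1\}$ in which $\{1,\dots,k\}$ is closed. There is a uniformly definable function $w_F$ such that, whenever $i\mapsto a_i$ embeds this subframe into $\Gamma(U)$, adding $k+1\mapsto w_F(\bar a)$ gives an embedding of $F$. In particular, $\Gamma(U)$ satisfies $E_e$.*
2. *For some $M,M'\ge1$, each small element has exactly $M$ coordinates, all small, and each big element has one big and $M'$ small coordinates.*
3. *The truth value of $H(g,v)$ in $\Gamma(U)$ depends only on the shape of $(g,v)$.*
4. *The signature $\sigma'$ consists of pairwise distinct symbols $P_*$ and $P_{\bar\tau}$, for $P\in\sigma$ and lists $\bar\tau$ of tags of the argument sorts of $P$. For a tuple $\bar a$ with tags $\bar\tau$,*
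$$P(\bar a)=\begin{cases}P_{\bar\tau}(\bar a^\flat)&\text{if $\bar a$ is not linked,}\\ P_*(\bar a^\flat)\oplus\Theta_P(\bar a)&\text{if $\bar a$ is linked,}\end{cases}$$
*where $\oplus$ is exclusive or and the bit $\Theta_P(\bar a)$ depends only on the shape of $\bar a$.*

No extension axiom is required of $U$. Item 1 will provide the choices, and items 2–4 will let us trace the randomness of $R$.

## 5.3 Nested $\varepsilon$-Terms

Let $\sigma_0=\{R\}$, with argument sorts (big, small, small, small). For a $\sigma_0$-frame $V$, let $\Delta_0(V)$ be the $\Sigma_0$-structure on $V_{\rm s}\cup V_{\rm b}$ with $G=V_{\rm b}$ and with the given $R$.

A *stack* is a construction of the form
$$\Delta(U)=\Delta_0(\Gamma_1(\cdots\Gamma_r(U)\cdots)),$$
where $r\geq 0$ and each $\Gamma_l$ is given by Lemma 5.2.

**Theorem 5.3 (Definable Extensional Choice)**
*For every choice-condition over $\Sigma_0$ there are a stack $\Delta$ and a uniformly definable valuation on $\Delta(U)$ that is compatible and extensional for every frame $U$.*

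# 6 Extensional Choice is Weaker than Order

## 6.1 Random Frames

Fix a frame signature. The random structure $U(N,L)$ has $N$ small and $L$ big elements, with fixed constants. All atoms of $H$ and of the signature are independent fair bits. All listings are chosen uniformly and independently.

Given $H$, each value $d(g,g')$ with $g\ne g'$ is chosen uniformly and independently from
$$\{\,v\mid H(g,v)\wedge\neg H(g',v)\,\}.$$
If this set is empty, or if $g=g'$, the value is $c_{\rm s}$. "Almost surely" means with probability tending to $1$ as $N\to\infty$.

**Lemma 6.1 (Extension Axioms Hold)**
*Fix $e\ge2$. If $N^{2e+1}\le L\le2^{\sqrt N}$, then $U(N,L)$ is almost surely a frame satisfying $E_e$.*

**Lemma 6.2 (Keys Depend on Size)**
*Fix a stack $\Delta$ and $e\ge2$.*

1. *For $L=\lfloor2^{\sqrt N}\rfloor$, almost surely $\Delta(U(N,L))\in\mathsf{KEY}$.*
2. *For $L=N^{2e+1}$, almost surely $\Delta(U(N,L))\notin\mathsf{KEY}$.*

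## 6.2 The Separation

**Theorem 6.3 ($\mathsf{EXT}\subsetneq\mathsf{ORD}$)**
*For every first-order $\Sigma_0$-sentence with $\varepsilon$-terms there are finite structures $\mathcal S_1\in\mathsf{KEY}$ and $\mathcal S_2\notin\mathsf{KEY}$, and a choice function on each, under which the sentence has the same truth value in both. Consequently,*
$$\mathsf{KEY}\in\mathsf{ORD}\setminus\mathsf{EXT}.$$

**High-Level Proof of Theorem 6.3**

Write the sentence as a pair $(\psi,C)$, and take the stack $\Delta$ and the valuation of Theorem 5.3. Since both are uniformly definable, the truth of $\psi$ in $\Delta(U)$ under this valuation is expressed by one first-order sentence $\chi$ about $U$.

By Lemma 4.3(2), there is an $e\geq2$ such that, in frames satisfying $E_e$, the truth of $\chi$ depends only on the subframe $\{c_{\rm s},c_{\rm b}\}$. Fix an isomorphism type for this subframe. In $U(N,L)$ it occurs with a positive probability independent of $N$ and $L$.

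By Lemmas 6.1 and 6.2, there are therefore finite frames $U_1,U_2$ that satisfy $E_e$, have this subframe, and satisfy $\Delta(U_1)\in\mathsf{KEY}$ and $\Delta(U_2)\notin\mathsf{KEY}$. They agree on $\chi$. The two valuations are compatible and extensional, so they come from choice functions by § 2.2.

This shows $\mathsf{KEY}\notin\mathsf{EXT}$, and Lemma 3.2 gives $\mathsf{KEY}\in\mathsf{ORD}$. **Q.e.d. (Theorem 6.3)**

**Corollary 6.4 (No Uniformly Definable Order)**
*There is no first-order formula $\theta(x,y,\bar p)$ with $\varepsilon$-terms over the empty signature that, on every non-empty finite set and under every choice function, defines a linear order for some values of $\bar p$.*

Indeed, we could otherwise say that there are $\bar p$ for which $\theta$ is a linear order that satisfies the sentence of Lemma 3.2. This would put $\mathsf{KEY}$ into $\mathsf{EXT}$.

# 7 Committed Choice is Weaker than Extensional Choice

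According to [Wirth, 2011, Theorem 8.6], an instance of the extensionality axiom can be satisfied by a suitable compatible valuation. Requiring extensionality of all valuations nevertheless has an effect, as a much simpler example shows.

The structure $W_n$ consists of the *levels* $1,\dots,n+1$ with their order, and of the *leaves* $\{0,1\}^n$, among which the zero leaf is marked. It has the graphs of two functions:

- $\delta(x,y)$ is the first position at which the leaves $x,y$ differ, and $n+1$ if $x=y$;
- $\mathrm{flip}(x,\ell)$ is $x$ with bit $\ell$ changed, and $x$ itself if $\ell=n+1$.

**Lemma 7.1** *Some property in $\mathsf{EXT}$ contains $W_n$ exactly for the even $n$.*

**Lemma 7.2** *Every property in $\mathsf{COM}$ contains either finitely many or all but finitely many of the $W_n$.*

Extensionality lets a sentence select one half of each subtree, consistently for all leaves of that subtree. A committed choice may instead depend on the leaf by which the subtree is named. The two lemmas give:

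**Theorem 7.3 ($\mathsf{COM}\subsetneq\mathsf{EXT}$)**
*Some property of finite structures is invariantly first-order definable with extensional choice, but not with committed choice.*

The example also recovers $\mathsf{FO}\ne\mathsf{COM}$. Add each subtree of $W_n$ as a new element, related to its level and its leaves. The result is uniformly interpretable in $W_n$, so the parity of $n$ is still not first-order. But now the choice in the proof of Lemma 7.1 can take the subtree itself as its only parameter, and commitment suffices.

# 8 Summary and Discussion

## 8.1 Where the Difference between Choice and Order Lies

The order is used for one purpose only: its initial segments provide a set of each size. Theorem 5.3 shows that any fixed finite system of extensional choices can be absorbed into a frame. The extension axioms of that frame then hide the relative size of its two sorts.

## 8.2 Scope of the Results

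The structures in Theorem 6.3 depend on the sentence, and we give no useful bound on their size. They are dense and carry a 4-ary relation. We prove nothing about sparse classes, and we do not compare choice with the invariant use of a successor relation.

The restriction to first-order logic matters. With inflationary fixed points, one can choose the elements of a finite set one after another and so define an order.

# 9 Conclusion

For invariant first-order definability on finite structures, commitment, extensionality, and order are three different specifications of Hilbert's $\varepsilon$. Each makes properties definable that the preceding one does not. In particular, replacing the $\varepsilon$ by a least-element operator changes the class of queries that can be stated independently of the implementation.

# A Invariant Choice in the Literature

## A.1 Separations from First-Order Logic

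Gurevich showed that order-invariant logic exceeds first-order logic; see [Libkin, 2004, § 5.2]. The corresponding result for the $\varepsilon$ is due to [Otto, 2000], and the one for a successor relation to [Rossman, 2007]. Otto's result also applies to the witness operator of [Abiteboul & al., 1990], a database form of choice without extensionality. That operator and its relation to epsilon-invariance are discussed in [Aoki, 2026]. The $\varepsilon$ on finite structures, as well as choice without commitment, is studied in [Blass & Gurevich, 2000].

A set-theoretic relative of Corollary 6.4 is the theorem of [Läuchli, 1964] that choice for finite sets does not imply the ordering principle. It concerns infinite sets, whereas invariance on finite structures has to be refuted with finite ones.

## A.2 Sources of the Techniques

Extension axioms for random structures go back to work on zero-one laws such as [Fagin, 1976]. Least supports are familiar from permutation models of set theory. That a random relation can code arbitrary relations on a short initial segment of an order is an idea of [Compton & al., 1987].

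Satisfying extension axioms with vertices that carry partial descriptions of other vertices is the idea of [Blass & Rossman, 2005]; see [Dreier & Tucker-Foltz, 2023] for a related deterministic construction. Lemma 5.2 adds definability of the witnesses in a structure of the same kind, two sorts of very different sizes, and preservation of randomness.

The alternating branch in Lemma 7.1 follows the order-invariant definition of even depth for binary trees in [Potthoff, 1994].

# Proofs

**Proof of Lemma 3.2**

For a non-empty set $I\subseteq X$ given by a formula, "$g$ codes a function on $I$" is first-order, and so is the graph of that function. Since $I$ is finite, it is a key if and only if

- some $g$ codes a function on $I$, and
- whenever $s$ is coded, $y\in I$, and $z\in X$, the function obtained from $s$ by changing its value at $y$ to $z$ is coded as well.

Hence "$I$ is a key" is first-order.

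Consider the following sentence: there is a $u\in X$ such that $I_u:=\{x\in X\mid x\le u\}$ is a key and, for every $g$ that codes an injective function on $I_u$, the range of this function is a key.

If this sentence holds, these ranges are all the subsets of $X$ of size $|I_u|$, so $\mathsf{KEY}$ holds. Conversely, if $\mathsf{KEY}$ holds with the number $m$, then in any order the $m$-th element of $X$ is a suitable $u$. **Q.e.d. (Lemma 3.2)**

**Proof of Lemma 4.3**

(1): Add the new small elements one at a time, and then the new big ones. All intermediate sets are closed, so $E_e$ applies at each step.

(2): Take two frames that satisfy all $E_e$. By (1), each isomorphism between finite closed subsets of them extends, in both directions, to cover any further element. So tuples of the same type satisfy the same formulas. Hence each formula is equivalent, in all such frames, to a finite disjunction of descriptions of types. By compactness, this equivalence follows from the frame axioms and a single $E_e$. **Q.e.d. (Lemma 4.3)**

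**Proof of Lemma 4.5**

Set $Z:=A\cap B$ and $P:=\langle A\cup B\rangle$. The frames formed below have sizes bounded in terms of $n$ and $K$. We take $e$ above this bound, so that Lemma 4.3(1) applies to them.

*Claim 1:* For each closed $Y\subseteq P$ and each $\bar x$ there is an $\bar x'\equiv_Y\bar x$ with $\langle Y\bar x'\rangle\cap P=Y$.

*Proof of Claim 1:* Form the union of $P$ and a copy of $\langle Y\bar x\rangle$ that meets $P$ exactly in $Y$. For each ordered pair of big elements not lying in a common part, add a new small element as its $d$-value, with the two required values of $H$. Complete the relations and listings arbitrarily. Embed the resulting frame into $U$ over $P$. *Q.e.d. (Claim 1)*

Call $\bar x$ *clean* if $\langle Z\bar x\rangle\cap P=Z$.

*Claim 2:* For each $\bar x$ there are $\bar x'$ and a clean $\bar x''$ with $\bar x\equiv_A\bar x'\equiv_B\bar x''$.

*Proof of Claim 2:* Apply Claim 1 with $Y=A$ and then with $Y=B$. Let $v\in\langle Z\bar x''\rangle\cap P$. Then $v\in B$. The isomorphism witnessing $\bar x''\equiv_B\bar x'$ fixes $v$ and maps $\langle Z\bar x''\rangle$ onto $\langle Z\bar x'\rangle$. Thus $v\in\langle A\bar x'\rangle\cap P=A$, and so $v\in Z$. *Q.e.d. (Claim 2)*

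*Claim 3:* If $\bar x\equiv_Z\bar y$ and both are clean, then $\bar x\equiv_A\bar w\equiv_B\bar y$ for some $\bar w$.

*Proof of Claim 3:* Take disjoint copies of $P$, $\langle A\bar x\rangle$, and $\langle B\bar y\rangle$. Glue the first to the second along $A$, and the first to the third along $B$. Glue the second to the third along the isomorphism $\langle Z\bar x\rangle\cong\langle Z\bar y\rangle$, and call this common part $Y$.

Any two of $A,B,Y$ meet exactly in $Z$. Hence the three frames embed into the union, their pairwise intersections are $A,B,Y$, and they agree on these.

All big elements lie in $A\cup B\cup Y$. So any two of them lie in one of the three frames, and $d$ is total and satisfies its axiom. Complete the relations and listings arbitrarily, and embed the result over $P$. Let $\bar w$ be the image of the common copy of $\bar x$ and $\bar y$. *Q.e.d. (Claim 3)*

Now let $\bar x\equiv_Z\bar y$. Steps along $\equiv_A$ and $\equiv_B$ preserve both membership in $D$ and the $\equiv_Z$-class. By Claim 2 we may thus assume that both tuples are clean. By Claim 3 they agree on membership in $D$. **Q.e.d. (Lemma 4.5)**

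**Proof of Lemma 5.2**

*Elements.* Set $M:=e^2$. A *block* is a tuple from $U_{\rm s}^M$. Take $t$ small tags and $t^{2e+1}$ further big tags, with $t$ to be fixed in Claim 2.

A small element has one block of coordinates, called its *head*. A big element has one big coordinate and blocks numbered $0,\dots,2e$, of which block $0$ is its head. This gives item 2.

For distinct elements $a_1,\dots,a_k$ with $k\le e$, define a block $h(\bar a)$ as follows. First list the first small coordinate of each $a_i$. Then, for each pair $i<j$ with equal tags, consider the first position at which their coordinates differ, with values $u$ in $a_i$ and $u'$ in $a_j$. List $u$ if it is small, and $d(u,u')$ if it is big. This uses at most $k(k+1)/2\le M$ places. Fill the rest with $c_{\rm s}$.

*Claim 1:* If $y$ has head $h(\bar a)$, then $y$ shares a coordinate with each $a_i$, and the pairs $(a_i,y)$ have pairwise distinct shapes.

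*Proof of Claim 1:* The first part is immediate. Different tags give different shapes. For equal tags, the coordinate of $y$ listed for the pair distinguishes $u$ from $u'$, by an equation or by an $H$-atom. *Q.e.d. (Claim 1)*

*Tables.* Let $n$ be the maximum of $e+1$ and the arities in $\sigma$. A *table* has the following entries:

- for each shape of a tuple of length at most $n$, bits $\Theta_H$, $\Theta_{\rm list}$, and $\Theta_P$ for $P\in\sigma$;
- for each shape of a pair of distinct big elements, a *pointer* $(p,j,\tau)$, where $p\in\{1,2\}$, $1\le j\le2e$, and $\tau$ is a small tag.

For a pair $(g_1,g_2)$, such a pointer *designates* the small element with tag $\tau$ whose coordinates are block $j$ of $g_p$. Shapes are finite syntactic objects, so a table does not depend on $U$.

A *demand* consists of

- distinct elements $a_1,\dots,a_k$ with $k\le e$;
- a sort and coordinates for an element $y$ with head $h(\bar a)$, its tag being left open;
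- a prescribed value for each table entry of each tuple over $\{a_1,\dots,a_k,y\}$ that has length at most $n$ and contains $y$.

A tag is *eligible* if it has the sort of $y$ and differs from the tags of all $a_i$. It *meets* the demand if it is eligible and giving it to $y$ yields the prescribed values.

*Claim 2:* For large $t$, there is a table under which every demand, over every frame $U$, is met by some tag.

*Proof of Claim 2:* Choose all entries independently and uniformly. Fix a demand and an eligible tag.

Distinct tuples containing $y$ have distinct shapes. Indeed, the tags reveal the positions of $y$, and Claim 1 then identifies the other entries. The shapes arising for different eligible tags are distinct as well. Hence the events that the eligible tags meet the demand are independent.

The number of prescribed bits is bounded independently of $t$. If $y$ is small, nothing else is prescribed, and each of at least $t-e$ tags succeeds with probability at least some constant $c>0$. If $y$ is big, at most $2e$ pointers are prescribed in addition. Then each of at least $t^{2e+1}-e$ tags succeeds with probability at least $c\,(4et)^{-2e}$. In both cases the demand fails with probability $\exp(-\Omega(t))$.

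Whether a demand is met depends only on its prescribed values and on the shape of $(\bar a,y)$ without the tag of $y$. For a given list of tags, the number of shapes is bounded independently of $t$. So the number of cases is polynomial in $t$, and a union bound proves the claim. *Q.e.d. (Claim 2)*

*The frame $\Gamma(U)$.* Fix such a table and define the following.

- Each constant has the first tag of its sort, and constants as coordinates.
- The relation $H$ is given by $\Theta_H$, and the relations of $\sigma$ by the equation of item 4. This gives items 3 and 4.
- If a set of at most $e+1$ elements has exactly one enumeration with $\Theta_{\rm list}=1$, that is its listing. Any other finite set is listed lexicographically by tag and coordinates. Here coordinates are compared by their positions in the listing, in $U$, of the set of all coordinates involved.
- For $g\ne g'$, let $v$ be the element designated by the pointer of $(g,g')$. If $H(g,v)\wedge\neg H(g',v)$, set $d(g,g'):=v$. Otherwise take the small element with head $h(g,g')$ and the least tag that passes this test. It exists by Claim 2. Finally, $d(g,g)$ is the small constant.

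This is a frame, and each of its relations and functions is uniformly definable.

*The witnesses.* Let $F$ and $\bar a$ be as in item 1. Give $y$ the sort of $k+1$ and the head $h(\bar a)$.

If $y$ is big, give it the big coordinate $c_{\rm b}$. The values that $F$ requires for $d(y,a_i)$ and $d(a_i,y)$, for big $a_i$, are small and hence among $a_1,\dots,a_k$. Copy their coordinates into the blocks $2i-1$ and $2i$ of $y$, respectively. Fill the other blocks with $c_{\rm s}$.

For the tuples $\bar b$ containing $y$, prescribe

- $\Theta_H$ as $F$ requires;
- $\Theta_{\rm list}=1$ exactly on the listings of $F$;
- $\Theta_P(\bar b)$ as the required truth value $\oplus\,P_*(\bar b^\flat)$, which does not depend on the tag of $y$;
- pointers that designate the required $d$-values through the blocks just filled.

Prescribe $0$ for the remaining bits. Let $w_F(\bar a)$ be $y$ with the least tag meeting this demand.

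This element differs from all $a_i$ by its tag. All tuples over $\{a_1,\dots,a_k,y\}$ that contain $y$ are linked, by Claim 1. So the relations and listings agree with $F$. Since $F$ is a frame and $H$ agrees with $F$, the designated elements pass the test in the definition of $d$. Thus we have an embedding of $F$.

The coordinates of $w_F(\bar a)$ are terms in the coordinates of $\bar a$. These terms and the tag are selected by finitely many atomic tests in $U$. Hence $w_F$ is uniformly definable, if we give it a constant value on all other tuples. **Q.e.d. (Lemma 5.2)**

**Proof of Theorem 5.3**

We use induction on the number of function symbols, starting with $\Delta_0$. Suppose that $f_1,\dots,f_l$ are uniformly definable, compatible, and extensional on $\Delta_l(V)$ for all frames $V$ of the relevant signature.

A subset $D$ of $\Delta_l(V)$ is a finite family of relations $D^\tau$ on $V$, one for each tag. Let $n$ bound their arities. By a support of $D$ we mean a common support of all $D^\tau$.

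The sets $D_{l+1}(\bar a)$ are given by finitely many formulas about $V$, with parameters $\bar a^\flat$. Let $K$ bound the size of $\langle\bar a^\flat\rangle$. Choose $e\ge(K+n+2)^2$ so large that Lemma 4.3(2) applies to these formulas and Lemma 4.5 applies to $n,K$. Take $\Gamma$ from Lemma 5.2 for this $e$, and set
$$V:=\Gamma(U),\qquad\Delta_{l+1}(U):=\Delta_l(V).$$
The functions $f_1,\dots,f_l$ remain uniformly definable by composition. They remain compatible and extensional because $V$ is a frame.

Let $D=D_{l+1}(\bar a)$. Since $V$ satisfies $E_e$, quantifier elimination shows that $\langle\bar a^\flat\rangle$ supports $D$. By Lemma 4.5, there is a least support $A$ among those of size at most $K$. Let $\bar s$ be its listing.

If $D$ is empty, let $\mathrm{pick}(D)$ be the element with the first tag and with constants as coordinates. Otherwise proceed as follows.

1. Take the least tag $\tau$ with $D^\tau\ne\emptyset$.
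2. In an enumeration of types fixed in advance, take the first type $q$ of a tuple $\bar s\bar x$ with $\bar x\in D^\tau$.
3. The type $q$ describes a frame with at most $e$ elements that extends $A$. Realize its new elements one at a time by the functions $w_F$ of Lemma 5.2(1). Do so in an order fixed in advance for $q$ and $|\bar s|$, with the small elements first.

We obtain a tuple $\bar x'$ such that $\bar s\bar x'$ has type $q$. Then $\bar x'\in D^\tau$, because $A$ supports $D$. Set $\mathrm{pick}(D):=(\tau,\bar x')$.

For fixed $U$, this element depends only on the set $D$. Moreover, "$\bar s$ lists the least support of $D_{l+1}(\bar a)$ of size at most $K$" is first-order, since only finitely many lengths and types are involved. So are steps 1 and 2, and step 3 is a bounded composition of uniformly definable functions. Hence $\bar a\mapsto\mathrm{pick}(D_{l+1}(\bar a))$ is uniformly definable.

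Finally, set
$$f_{l+1}(\bar a):=\begin{cases}f_j(\bar b)&\text{if }D_{l+1}(\bar a)=D_j(\bar b)\text{ for some }j\le l\text{ and }\bar b,\\ \mathrm{pick}(D_{l+1}(\bar a))&\text{otherwise.}\end{cases}$$
The first case is unambiguous by extensionality of $f_1,\dots,f_l$, and the case distinction is first-order. The extended valuation is compatible and extensional. **Q.e.d. (Theorem 5.3)**

**Proof of Lemma 6.1**

The probability that some pair $g\neq g'$ has no admissible $d$-value is at most $L^2(3/4)^N$, which tends to $0$.

Fix a set $A$ of at most $e$ elements that contains the constants, and a frame $F$ on $A\cup\{y\}$ in which $A$ is closed. There are $\exp(O(\sqrt N))$ such choices. So it suffices to bound by $\exp(-\Omega(N))$ the probability that the random structure agrees with $F$ on $A$, while no element can serve as $y$.

*Small $y$:* Each small element outside $A$ has the required atoms and listings with a fixed positive probability. These events are independent, and there are at least $N-e$ of them.

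*Big $y$:* Condition on the rows $H(a,\cdot)$ of all big $a\in A$. We may assume that they agree with $F$ on $A$. The events that the big elements $g\notin A$ have the required atoms, listings, and $d$-values are then independent.

The atoms and listings are right with a fixed positive probability. Given this, each of the at most $2e$ required $d$-values is admissible, because $F$ is a frame, and is chosen with probability at least $1/N$. So all candidates fail with probability
$$\exp\bigl(-\Omega((L-e)N^{-2e})\bigr)\le\exp(-\Omega(N)).$$
**Q.e.d. (Lemma 6.1)**

**Proof of Lemma 6.2**

Write $U=U(N,L)$. Unless another frame is named, coordinates are coordinates in $U$. By Lemma 5.2(2), the elements of $X$ have a fixed number $p\ge1$ of coordinates, all small. Those of $G$ have one big coordinate and a fixed number $q$ of small ones. Thus
$$|X|=\Theta(N^p),\qquad|G|=\Theta(LN^q).$$

By Lemma 5.2(3,4), the relation $R$ of $\Delta(U)$ is determined by $H$ and the signature relations of $U$. So it makes sense even in the unlikely event that $U$ is not a frame. We condition on $H$ in $U$ throughout. This fixes all shapes at all levels of the stack.

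A *fact* of a frame is a symbol of its frame signature together with an argument tuple. Lemma 5.2(4) maps each fact of one level to a fact of the next. By iteration, each quadruple $(g,i,y,z)\in G\times X^3$ has a *source* among the facts of $U$. The truth value of $R(g,i,y,z)$ is that of its source $\oplus$ a fixed bit. The facts of $U$ are independent fair bits.

The argument tuple of the source is $(g,i,y,z)^\flat$. Hence each fact is the source of at most $\kappa$ quadruples, where the constant $\kappa$ is the number of quadruples of tags. Moreover, quadruples whose first entries have different big coordinates have different sources.

Call a quadruple *split* if one of its four entries shares no coordinate with the other three.

*Claim 1:* The source of a split quadruple is the source of no other quadruple.

*Proof of Claim 1:* At each level, the argument tuple consists of a non-empty part coming from the exceptional entry and a non-empty part coming from the others. If entries of different parts shared a coordinate in the next frame, they would share a coordinate in $U$. Hence the tuple is not linked at any level.

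So at each step the resulting symbol has the form $P_{\bar\tau}$. A fact with such a symbol determines the symbol, tags, and coordinates of the fact it came from. Going back from $U$ level by level recovers the quadruple. *Q.e.d. (Claim 1)*

(1): Set $m:=\lceil(\log_2N)^2\rceil$. Fix an $m$-element set $I\subseteq X$ and a function $s:I\to X$. For large $N$ there is a small $u\in U$ that is not a coordinate of any element of $I\cup s(I)$. For each big $b\in U$, let $g_b\in G$ have the first tag of $G$, the big coordinate $b$, and $u$ as every small coordinate.

The $m^2$ quadruples $(g_b,i,y,s(y))$ with $i,y\in I$ are split. By Claim 1, they all belong to $R$ with probability $2^{-m^2}$. Condition on this event.

For $y\in I$ and $z\ne s(y)$, the $m$ quadruples $(g_b,i,y,z)$ with $i\in I$ have at least $m/\kappa$ distinct sources. By Claim 1, none of these has been conditioned on. So these quadruples all belong to $R$ with probability at most $2^{-m/\kappa}$. Since $m|X|2^{-m/\kappa}\to0$, the element $g_b$ codes $s$ with probability at least $2^{-m^2-1}$ for large $N$.

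These events are independent for different $b$. There are at most $|X|^{2m}$ pairs $(I,s)$. Therefore some $m$-element set fails to be a key with probability at most
$$|X|^{2m}\exp\bigl(-L\,2^{-m^2-1}\bigr).$$
This tends to $0$, because $m^2=o(\sqrt N)$.

(2): An element of $G$ codes at most one function on a given set. So a key $I$ satisfies $|X|^{|I|}\le|G|$. For $L=N^{2e+1}$ and large $N$, this bounds $|I|$ by a constant $m_0$.

Fix $g\in G$, a set $I\subseteq X$ with $1\le|I|\le m_0$, and $y\in I$. There are $\Omega(N)$ elements $z\in X$ that share no coordinate with $g$ or with any member of $I$. For these $z$ and for $i\in I$, the quadruples $(g,i,y,z)$ are split.

By Claim 1, each such $z$ satisfies $\forall i\in I.\ R(g,i,y,z)$ with probability at least $2^{-m_0}$, independently of the others. Except with probability $\exp(-\Omega(N))$, at least two of them do, and then $g$ codes no function on $I$.

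There are only polynomially many triples $(g,I,y)$. So almost surely there is no key at all. **Q.e.d. (Lemma 6.2)**

**Proof of Lemma 7.1**

Consider the following first-order conditions, which hold in every $W_n$.

- The universe is partitioned into a non-empty set of leaves and a non-empty linearly ordered set of levels.
- The relation $\delta$ is the graph of a function from pairs of leaves to levels.
- For each level $\ell$, the relation $\delta(x,y)\ge\ell$ is an equivalence on the leaves. We call its classes *$\ell$-classes*.
- If $\ell$ is not the last level, then each $\ell$-class contains at least two $(\ell+1)$-classes.

Under these conditions, set
$$b(x,\ell):=\varepsilon y.\ (y\text{ is a leaf}\wedge\delta(x,y)\ge\ell).$$
For a non-final level $\ell$, say that $x$ *follows at $\ell$* if $\delta(x,b(x,\ell))>\ell$.

By extensionality, $b(x,\ell)$ depends only on the $\ell$-class of $x$. So each $\ell$-class contains one $(\ell+1)$-class whose leaves all follow at $\ell$, and another whose leaves all do not. Descending through the classes, we find for every set of non-final levels a leaf that follows exactly at these levels.

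Hence the number of non-final levels is even if and only if some leaf alternates between following and not following, starting with the former and ending with the latter. (If there are no such levels, the condition is true.) This holds for every choice function. Its conjunction with the conditions above defines the required property. **Q.e.d. (Lemma 7.1)**

**Proof of Lemma 7.2**

By case distinction, we may let each variable range over levels only or over leaves only. Every tuple $\bar x$ of leaves is understood to include the zero leaf. Let $\delta_j(x,y)$ be the $j$-th position at which $x$ and $y$ differ, and $n+1$ if there is none.

*Claim 1:* For all $\bar x$, $y$, and $k\geq1$, there is a leaf $y'$, obtained from some $x_i$ by $k$ applications of flip, such that $\delta_j(y',x_{i'})=\delta_j(y,x_{i'})$ for all $i'$ and all $j\le k$.

*Proof of Claim 1:* Choose $i$ with $p:=\delta_k(y,x_i)$ maximal. Flip $x_i$ at $\delta_1(y,x_i),\dots,\delta_k(y,x_i)$. If $p=n+1$, the result is $y$. Otherwise it agrees with $y$ up to position $p$, and the first $k$ differences between $y$ and each $x_{i'}$ lie in this range. *Q.e.d. (Claim 1)*

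*Claim 2:* For each formula $\varphi(\bar x,\bar\ell)$ there is a $k$ such that $\varphi$ is equivalent, in all $W_n$, to one fixed formula about the order of the levels, applied to $\bar\ell$ and the values $\delta_j(x_i,x_{i'})$ with $j\le k$.

*Proof of Claim 2:* For atomic formulas, $k=2$ suffices. In particular, $\mathrm{flip}(x,\ell)=y$ means that $\delta_1(x,y)=\ell$ and that $\delta_2(x,y)$ is the last level. Connectives and level quantifiers are immediate.

Suppose the claim holds for $\varphi(\bar x,y,\bar\ell)$ with $k$. By Claim 1, the quantifier $\exists y$ can be replaced by a disjunction over $i$ and by quantifiers over the $k$ levels at which $x_i$ is flipped. These flips remove at most $k$ differences between $x_i$ and $x_{i'}$. So the first $k$ differences after flipping are definable, in the order, from the flipped levels and the first $2k$ differences before flipping. Hence the claim holds for $\exists y.\,\varphi$ with $2k$. *Q.e.d. (Claim 2)*

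*Claim 3:* Every choice-condition has a compatible valuation on $W_n$ that is first-order definable, independently of $n$.

*Proof of Claim 3:* Treat $z_1,\dots,z_r$ in turn, substituting the definitions already obtained into $B_l$. If $B_l$ has a level as a witness, choose the least one. If it has no witness, choose the first level.

Otherwise, by Claims 1 and 2, it has a witness obtained from some $x_i$ by flips at levels $\ell_1,\dots,\ell_k$. Here $x_i$ is a leaf parameter or the zero leaf, and $k$ is independent of $n$. Choose the witness for which $(i,\ell_1,\dots,\ell_k)$ is lexicographically least. *Q.e.d. (Claim 3)*

By Claim 3, a property in $\mathsf{COM}$ agrees on the $W_n$ with a first-order sentence. By Claim 2, this is equivalent to a sentence about the linear order with $n+1$ elements. Finite linear orders with at least $2^j$ elements agree on all sentences of quantifier rank $j$ [Libkin, 2004, Theorem 3.6]. So the truth value is eventually constant in $n$. **Q.e.d. (Lemma 7.2)**
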